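# HANDICAP-FREE COMPLEXITY FOR NONLINEAR COMPLEMENTARITY PROBLEMS WITH A $P_0$ HOMOGENEOUS MODEL AND AN ISOLATED SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the complementarity problem for a function $f$ whose homogeneous augmentation $\psi$ is a $P_0$-function. When $\psi$ is a $P_*(\kappa)$-function and $f$ satisfies a scaled Lipschitz condition, Lešaja proved an iteration bound proportional to $n(1+4\kappa)^3\ln(1/\varepsilon)$. We show that the $P_0$-property of $\psi$ already forces $f$ to be monotone with respect to an isolated solution. Consequently, if $f$ is locally Lipschitz and has an isolated solution, a volumetric-center method finds an $\varepsilon$-approximate solution in $O(n\ln(2n\Lambda R/\varepsilon))$ iterations. Here $R$ is a given bound on the solution, and $\Lambda$ bounds the size and Lipschitz constant of $f$. Neither $\kappa$ nor the scaled Lipschitz condition is needed. For small $\varepsilon$ the order is optimal among deterministic methods that use local information. The same upper bound holds for solvable problems under Lešaja's hypotheses, whether or not the solution is isolated.

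**Keywords:** Nonlinear complementarity problem, homogeneous model, $P_0$-function, handicap, Minty condition, polynomial complexity.

## 1. INTRODUCTION

Optimality conditions and equilibrium models lead to the nonlinear complementarity problem (NCP) and to its linear case (LCP). Polynomial bounds for path-following methods on the monotone NCP usually rest on a smoothness assumption, such as the scaled Lipschitz condition (SLC) of Potra and Ye [12]. Andersen and Ye [2] embedded the monotone NCP in a homogeneous model, described by an augmented transformation $\psi$, which needs no feasible starting point.

Beyond the monotone case, the bounds depend on the handicap $\kappa$ of Kojima et al. [8], who solved the $P_*(\kappa)$-LCP of size $L$ in $O((1+\kappa)\sqrt n\,L)$ iterations. Ma, Végh and Vladu [10] recently lowered the cost of halving the gap to $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ iterations. E.-Nagy and Végh [4] replaced $\kappa$ by its best value under row scaling, and showed that this value too can be exponential in $L$.

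Nonlinear $P_*$ problems were treated by Jansen et al. [7], and by Yoshise [15] through a different homogeneous model. Lešaja [9] kept the model of [2], and assumed that $\psi$ is a $P_*(\kappa)$-function and that $f$ satisfies SLC. His main result [9, Theorem 4.8] is the iteration bound

$$O\big((n+1)\,\bar v\,\delta\,(1+4\kappa)^3\ln(\Delta_0/\varepsilon)\big). \tag{1.1}$$

Here $\bar v\ge1$ comes from SLC, $\delta\ge1$ depends on the starting point, and $\Delta_0$ bounds the initial gap and residual.

The first objective of this paper is to remove $\kappa$ and SLC. We prove that if $\psi$ is merely a $P_0$-function and $x^*$ is an isolated solution, then

$$(x-x^*)^T(f(x)-f(x^*))\ge0\qquad\text{for all }x\ge0.$$

This is the main new ingredient. The closest earlier statement we know is the lemma of Arrow, Block and Hurwicz [3], which derives a similar inequality for excess demand from gross substitutability. We also prove the inequality at every solution under the hypotheses of (1.1).

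The second objective is to obtain from it, in both cases, the bound $O(n\ln(2n\Lambda R/\varepsilon))$ with an absolute constant. The factor $\bar v\delta(1+4\kappa)^3$ disappears, and the data enter only through the logarithm. For this step we use the extragradient cut of Anagnostides et al. [1], designed for variational inequalities under the Minty condition, inside Vaidya's method [14]. Soleymani et al. [13] similarly combine resolvent cuts with a fast cutting-plane method. For the class without SLC we give a matching lower bound.

The scope should be kept in mind. As in [9], the assumption concerns $\psi$, and it does not follow from the same assumption on $f$. So nothing is claimed for general $P_*$-LCPs, and for LCPs with $\kappa$ below $\sqrt n$ the bound of [8] remains smaller than ours. We do not reanalyze the path-following algorithm of [9]. The nonmonotone case in which SLC fails and the solutions are not isolated is left open.

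Section 2 describes the problem and proves the monotonicity inequality. Section 3 states the algorithm, and Section 4 contains the upper and lower bounds. Section 5 adds quadratic convergence, without strict complementarity, under a nonsingularity condition and a locally Lipschitz Jacobian.

## 2. PROBLEM

Let $f:R^n_+\to R^n$ be locally Lipschitz. The problem is

$$(NCP)\qquad s=f(x),\quad (x,s)\ge0,\quad x^Ts=0,$$

and we also call $x$ itself a solution. An *$\varepsilon$-approximate solution* is a pair $(x,s)\ge0$ with $x^Ts<\varepsilon$ and $\|s-f(x)\|<\varepsilon$. Unmarked norms are Euclidean, $e$ is the vector of ones, and $h^\pm=\max(\pm h,0)$.

The augmented transformation of [2] is

$$\psi(x,\tau)=\big(\tau f(x/\tau),\ -x^Tf(x/\tau)\big),\qquad x\ge0,\ \tau>0.$$

It is homogeneous of degree one. Put $G(x,y)=(x-y)^T(f(x)-f(y))$. For $z=\tau(x,1)$ and $z'=\tau'(y,1)$, expansion gives

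$$(z-z')^T(\psi(z)-\psi(z'))=\tau\tau'\,G(x,y). \tag{2.1}$$

For $z,z'\in R^{n+1}_{++}$ write $\pi_i=(z_i-z_i')(\psi_i(z)-\psi_i(z'))$. We use the following classes.

- $\psi$ is a *$P_0$-function* if, whenever $z\ne z'$, some index $i$ has $z_i\neq z_i'$ and $\pi_i\ge0$.
- $\psi$ is a *$P_*(\kappa)$-function* if always $\sum_i\pi_i\ge-4\kappa\sum_i\pi_i^+$. It is a *$P_*$-function* if this holds for some $\kappa\ge0$.

Every $P_*$-function is a $P_0$-function. If $\psi$ is a $P_0$-function, the choice $\tau=\tau'=1$ shows that $f$ is one on $R^n_{++}$. Translating two points by $te$ and letting $t\to0$ extends this to $R^n_+$.

We say that $f$ is *monotone at $x^*$* if $G(x,x^*)\ge0$ for all $x\ge0$. For a solution $x^*$ this implies the Minty condition

$$f(x)^T(x-x^*)\ge f(x^*)^Tx\ge0\qquad\text{for all }x\ge0. \tag{2.2}$$

For a compact box $K$, the problem $VI(F,K)$ asks for $y\in K$ with $F_i(y)(y_i'-y_i)\ge0$ for all $y'\in K$ and all $i$. By Brouwer's theorem it is solvable when $F$ is continuous. The next lemma is a form of the known connectedness of solution sets of $P_0$ problems (see [5, Section 3.6]).

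**Lemma 2.1.** *Let $\psi$ be a $P_0$-function and $x^*$ an isolated solution of NCP. For every $b>x^*$, the only solution of $VI(f,[0,b])$ is $x^*$. In particular, NCP has no other solution.*

**Proof:** Let $K=[0,b]$, and let $\Sigma$ be the compact solution set of $VI(f,K)$. For $\eta>0$ and $a\in K$ put $F(y)=f(y)+\eta(y-a)$. Two distinct solutions $y,y'$ of $VI(F,K)$ would satisfy $(y_i-y_i')(F_i(y)-F_i(y'))\le0$ for all $i$. The $P_0$-property of $f$ makes one of these products positive. Hence there is exactly one solution $y_\eta(a)$.

By uniqueness and compactness, $y_\eta$ is continuous. Also $y_\eta(a)=a$ for $a\in\Sigma$. So $y_\eta(K)$ is a connected set containing $\Sigma$. As $\eta\to0$, all limit points of points of $y_\eta(K)$ lie in $\Sigma$. Thus every neighborhood of $\Sigma$ contains a connected superset of $\Sigma$, and $\Sigma$ is connected.

Near $x^*$ the upper bounds are inactive, so $x^*$ is isolated in $\Sigma$. Therefore $\Sigma=\{x^*\}$. ♦

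The idea of the next proof is to choose two points for which none of the first $n$ indices can satisfy the $P_0$-condition. The last index must then satisfy it.

**Theorem 2.2.** *If $\psi$ is a $P_0$-function and $x^*$ is an isolated solution of NCP, then $f$ is monotone at $x^*$.*

**Proof:** Fix $x>0$, and put $s=f(x)$ and $b=x^*+e$. For $t\in(0,1)$ with $tx<b$, let $y=y(t)$ solve $VI(F_t,[tx,b])$, where

$$F_t(y)=f(y)-ts+t^2(y-tx).$$

Every limit point of $y(t)$ as $t\to0$ solves $VI(f,[0,b])$. By Lemma 2.1, $y(t)\to x^*$. For small $t$ we therefore have $y<b$, and so $(y_i-tx_i)(F_t(y))_i=0$. That is,

$$(y_i-tx_i)(f_i(y)-ts_i)=-t^2(y_i-tx_i)^2,\qquad i=1,\dots,n. \tag{2.3}$$

Apply the $P_0$-property to the positive points $z=(y,1)$ and $z'=t(x,1)$, noting that $\psi(z')=t(s,-x^Ts)$. By (2.3), every $i\le n$ with $z_i\ne z_i'$ has $\pi_i<0$. Hence

$$\pi_{n+1}=(1-t)\big(t\,x^Ts-y^Tf(y)\big)\ge0. \tag{2.4}$$

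Sum (2.3) over $i$, divide by $t$ and use (2.4):

$$x^Tf(y)+y^Ts=\frac{y^Tf(y)}{t}+t\,x^Ts+t\|y-tx\|^2\le(1+t)\,x^Ts+t\|y-tx\|^2.$$

Letting $t\to0$ gives $x^Tf(x^*)+(x^*)^Tf(x)\le x^Tf(x)$. Since $(x^*)^Tf(x^*)=0$, this says $G(x,x^*)\ge0$. Continuity extends the inequality to all $x\ge0$. ♦

Only continuity of $f$ was used. To cover all problems of [9] we must also allow solutions that are not isolated, and for these we use the smoothness assumption made there.

**Scaled Lipschitz condition (SLC).** The function $f$ is $C^1$ on $R^n_+$, and there is an increasing function $v$ on $(0,1)$ such that, with $X=\operatorname{diag}(x)$,

$$\|X(f(x+h)-f(x)-\nabla f(x)h)\|_\infty\le v(\alpha)\,|h^T\nabla f(x)h|$$

whenever $x>0$ and $\|X^{-1}h\|_\infty\le\alpha<1$.

The computation in the following auxiliary lemma is modeled on the classical description of totally umbilical submanifolds.

**Lemma 2.3.** *Let $f$ satisfy SLC, and let $Q=\nabla f+\nabla f^T$ be indefinite at some $\bar x>0$. Then there is a vector $d\ge0$ such that*

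$$f(x)+\nabla f(x)(y-x)=f(y)+\frac{G(x,y)}{1+d^Tx}\,d\qquad\text{for all }x,y\ge0. \tag{2.5}$$

**Proof:** *Step 1: second derivatives.* Let $E(x,y)=f(y)-f(x)-\nabla f(x)(y-x)$. By SLC, $E(x,y)=O(\|y-x\|^2)$ locally uniformly in $R^n_{++}$. We have

$$(\nabla f(y)-\nabla f(x))u=E(x,y+u)-E(x,y)-E(y,y+u).$$

Taking $\|u\|=\|y-x\|$ shows that $\nabla f$ is locally Lipschitz in $R^n_{++}$. So the Hessians exist almost everywhere, and SLC gives

$$x_i\,|h^T\nabla^2f_i\,h|\le v(1/2)\,|h^TQh|\qquad\text{for all }h.$$

Let $U\subset R^n_{++}$ be the open set where $Q$ is indefinite, and consider a point of $U$ where this inequality holds. If $u^TQu>0>w^TQw$, the quadratic $t\mapsto(u+tw)^TQ(u+tw)$ has two distinct real roots. The corresponding quadratic for $\nabla^2f_i$ vanishes at both. Hence the ratio of the two forms is the same at $u$ and at $w$, and so it is constant. Thus, almost everywhere in $U$,

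$$\nabla^2f_i=c_iQ,\qquad |c_i|\le v(1/2)/x_i,\qquad \partial_uQ=c\,(Qu)^T+(Qu)\,c^T, \tag{2.6}$$

where $c=c(x)$ is a measurable vector field and $\partial_u$ is the derivative in a constant direction $u$.

*Step 2: an equation for $c$.* Fix a point of $U$ and vectors $u,w$ such that $Qu$ and $Qw$ are independent there. Let $\chi$ be a smooth function supported sufficiently near that point. There is a Lipschitz vector field $\xi$ with the same support such that $\xi^TQw=\chi$ and $\xi^TQu=0$. We have

$$\int(\partial_u\nabla f_i)^T\partial_w\xi=\int(\partial_w\nabla f_i)^T\partial_u\xi,$$

by integration by parts for smooth fields and then by mollification. By (2.6), the difference of the integrands is $c_i$ times

$$(Qu)^T\partial_w\xi-(Qw)^T\partial_u\xi=-\partial_u\chi+\xi^T\big(\partial_u(Qw)-\partial_w(Qu)\big)=-\partial_u\chi-(c^Tu)\chi.$$

Therefore, in the weak sense,

$$\partial_uc=(c^Tu)\,c. \tag{2.7}$$

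Since $Q$ has rank at least two, every $u$ with $Qu\ne0$ has a partner $w$, and such $u$ span $R^n$. So (2.7) holds in $U$ for all $u$. As $c$ is locally bounded, it has a locally Lipschitz representative, which is smooth by (2.7). Then $f$ is $C^2$ in $U$, and (2.6) holds everywhere in $U$.

*Step 3: $U$ is the whole open orthant.* Let $x>0$ and $h=x-\bar x$. As long as $\bar x+th$ stays in $U$, with $0\le t\le1$, (2.6) gives

$$Q(\bar x+th)=P(t)^TQ(\bar x)P(t),\qquad P'=Phc^T,\quad P(0)=I.$$

Since $c$ is bounded on the segment, $P$ would have a nonsingular limit at a first exit point. Then $Q$ would be indefinite there too, so no exit occurs.

Integrating (2.7) along the segment gives $c(x)=c(\bar x)/(1-c(\bar x)^Th)$, with a positive denominator. Write this as $c(x)=-d/(\beta+d^Tx)$. Positivity of the denominator on $R^n_{++}$ implies $d\ge0$ and $\beta\ge0$.

*Step 4: the identity.* Fix $y>0$, let $x=y+th>0$, and regard $E(x,y)$, $G(x,y)$ and $c(x)$ as functions of $t$. Then

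$$E'=t\,(h^TQh)\,c,\qquad G'=t\,h^TQh-h^TE,\qquad c'=(c^Th)\,c.$$

Hence $(E-Gc)'=c\,h^T(E-Gc)$. Since $E-Gc$ vanishes at $t=0$, it vanishes identically. By continuity,

$$(\beta+d^Tx)\,E(x,y)=-G(x,y)\,d\qquad\text{for all }x,y\ge0.$$

Suppose $\beta=0$, so that $d\ne0$. Taking $x=0$ gives $G(0,\cdot)=0$. Taking $y=0$ then gives $f(x)-f(0)=\nabla f(x)x$ for $x>0$. Thus $(f(tx)-f(0))/t$ is constant in $t$ and equals $\nabla f(0)x$. So $f$ is affine and $c=0$, a contradiction. Hence $\beta>0$, and replacing $d$ by $d/\beta$ gives (2.5). ♦

**Theorem 2.4.** *If $\psi$ is a $P_*$-function and $f$ satisfies SLC, then $f$ is monotone at every solution of NCP.*

**Proof:** We may assume that $f$ is not monotone. Then $Q(\bar x)$ has a negative eigenvalue for some $\bar x>0$. Its diagonal is nonnegative by the $P_0$-property, so it is indefinite and Lemma 2.3 applies.

For $x>0$ and $y\ge0$, differentiating $\psi$ and substituting (2.5) gives

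$$\nabla\psi(x,1)\begin{pmatrix}y\\1\end{pmatrix}=\begin{pmatrix}f(x)+\nabla f(x)(y-x)\\-f(x)^Ty-x^T\nabla f(x)(y-x)\end{pmatrix}=\psi(y,1)+\frac{G(x,y)}{1+d^Tx}\begin{pmatrix}d\\1\end{pmatrix}.$$

Let $x^*$ be a solution and $z^*=(x^*,1)$. Since $z_i^*\psi_i(z^*)=0$ for all $i$, the products $z_i^*(\nabla\psi(x,1)z^*)_i$ form the vector

$$\frac{G(x,x^*)}{1+d^Tx}\,(x_1^*d_1,\dots,x_n^*d_n,1).$$

They satisfy the $P_*(\kappa)$-inequality. Indeed, they are the limits of $\pi_i/t^2$ for the pair $(x,1)+tz^*$, $(x,1)$. If $G(x,x^*)<0$, none of them is positive and their sum is negative, which is impossible. Continuity again covers $x\ge0$. ♦

**Remark 2.5.** Let $f(x)=(x_2,0)$. It satisfies SLC, and $\psi=(x_2,0,-x_1x_2/\tau)$ is a $P_0$-function: use index 2 if $x_2$ changes, otherwise index 1 if $x_1$ changes, and otherwise index 3. At the solution $x^*=(1,0)$, the function $G(x,x^*)=(x_1-1)x_2$ takes negative values. So "isolated" cannot be deleted from Theorem 2.2, and $P_*$ cannot be replaced by $P_0$ in Theorem 2.4.

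**Example 2.6.** The hypotheses place no bound on the handicap. For $\omega>0$ and $w\in R^3$ let

$$Cw=(w_1+\omega w_2,\ w_2+\omega w_3,\ w_3+\omega w_1),\qquad f(u,w)=(g(u)+k(w),\ Cw).$$

Here $g$ is locally Lipschitz and strongly monotone with modulus 1, and $k$ is any 1-Lipschitz function. All principal minors of $C$ are positive, so NCP has a unique solution. SLC holds if $g$ and $k$ are affine.

Take $z=\tau(u,w,1)$ and $z'=\tau'(u',w',1)$ with $\tau\le\tau'$. Put $h=w-w'$ and $p=\tau w-\tau'w'$. Then

$$G\ge h^TCh-\tfrac14\|h\|^2\ge\tfrac34\|h^+\|^2-2\omega\|h^+\|\|h^-\|\ge-\tfrac43\omega^2\|h^-\|^2.$$

Since $\tau'h\ge p$, (2.1) gives $\sum_i\pi_i\ge-\frac43\omega^2\|p\|^2$. Because $C$ is a $P$-matrix, $\sum_i\pi_i^+\ge\max_ip_i(Cp)_i\ge c_\omega\|p\|^2$ for some $c_\omega>0$. So $\psi$ is a $P_*$-function.

The choice $\tau=\tau'$, $u=u'$, $h=(-\omega/2,1,0)$ shows that $1+4\kappa\ge\omega^2/4$. One of the cyclic shifts of $h$ gives the same bound after any positive row scaling. Thus (1.1) grows at least like $\omega^6$, whereas the bound of Section 4 grows like $\ln\omega$.

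## 3. ALGORITHM

By (2.2), each value of $f$ determines a half-space that contains $x^*$. We therefore localize $x^*$ in a shrinking polytope, whose volumetric center is tracked by Newton steps. We use Vaidya's result in the following form.

**Theorem 3.1** (Vaidya [14]). *There is a deterministic procedure with the following property. Given $0<r\le R/2$, it generates points $y^1,y^2,\dots\in R^n$, and after each $y^k$ it receives an arbitrary nonzero vector $g^k$. It halts after $O(n\ln(nR/r))$ rounds and $O(n^4\ln(nR/r))$ arithmetic operations. At that time the set*

$$\{y\in[0,R]^n:\ (g^k)^T(y-y^k)\le0\ \text{ for all }k\}$$

*contains no ball of radius $r$.*

Let $R\ge1$ and $\Lambda\ge1$ satisfy

$$\|f(x)-f(y)\|\le\Lambda\|x-y\|,\qquad\|f(x)\|\le\Lambda R\qquad\text{for }x,y\in[0,2R]^n. \tag{3.1}$$

Such a $\Lambda$ exists for every $R$. The cut below is the extragradient cut of [1], written for the orthant.

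**Algorithm 3.2**

**I (Initialization).** Given $\varepsilon\in(0,1)$, $R$ and $\Lambda$, set

$$\rho=\frac{\varepsilon^2}{9\Lambda^2R},\qquad r=\frac{\rho}{2\sqrt n},$$

and start the procedure of Theorem 3.1.

**S (Step).** Let $y$ be its current point. If $y\notin[0,R]^n$, let $g$ be the outer normal of a bound that $y$ violates. Otherwise put

$$x=\Big(y-\frac{f(y)}{2\Lambda}\Big)^+,\qquad s=f(y)+2\Lambda(x-y),\qquad g=f(x). \tag{3.2}$$

**T (Termination).** If (3.2) was used and $\|s-f(x)\|<\varepsilon$, return $(x,s)$. Otherwise pass $g$ to the procedure. If it halts, report failure; if not, go to (S).

**Lemma 3.3.** *The points (3.2) satisfy $x\in[0,2R]^n$, $s\ge0$ and $x^Ts=0$. If $\|s-f(x)\|\ge\varepsilon$, then*

$$g^T(y-x)\ge\frac{\varepsilon^2}{9\Lambda}, \tag{3.3}$$

*and in particular $g\neq0$.*

**Proof:** With $a=y-f(y)/(2\Lambda)$ we have $x=a^+$ and $s=2\Lambda a^-$. Together with (3.1), this gives the first assertions.

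Let $h=y-x$. Then $f(y)=s+2\Lambda h$, so $f(y)^Th=s^Ty+2\Lambda\|h\|^2\ge2\Lambda\|h\|^2$. By (3.1),

$$f(x)^Th\ge\Lambda\|h\|^2,\qquad\|s-f(x)\|\le3\Lambda\|h\|.$$

If $\|s-f(x)\|\ge\varepsilon$, then $\|h\|\ge\varepsilon/(3\Lambda)$, and (3.3) follows. ♦

## 4. GLOBAL CONVERGENCE

We first show that the cuts cannot come close to a solution at which $f$ is monotone.

**Lemma 4.1.** *Let $f$ be monotone at a solution $x^*\in[0,R]^n$, and let*

$$W=\{y'\in[0,R]^n:\ \|y'-x^*\|\le\rho\}.$$

*Then $W$ contains a ball of radius $r$. Every vector $g$ passed to the procedure at a point $y$ satisfies $g^T(y'-y)\le0$ for all $y'\in W$.*

**Proof:** Since $\rho\le R/2$, the set $W$ contains a cube with vertex $x^*$ and side $\rho/\sqrt n=2r$.

The second assertion is clear when $y\notin[0,R]^n$. Otherwise (3.1), (2.2) and (3.3) give

$$g^T(y'-y)=g^T(y'-x^*)-f(x)^T(x-x^*)-g^T(y-x)\le\Lambda R\rho-\frac{\varepsilon^2}{9\Lambda}=0.\qquad ♦$$

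We can now prove the main result.

**Theorem 4.2.** *Let (3.1) hold, and let NCP have a solution $x^*\in[0,R]^n$. Assume one of the following:*

*(A) $\psi$ is a $P_0$-function and $x^*$ is isolated;*

*(B) $\psi$ is a $P_*$-function and $f$ satisfies SLC.*

*Then Algorithm 3.2 returns an $\varepsilon$-approximate solution with $x^Ts=0$ after*

$$O\Big(n\ln\frac{2n\Lambda R}{\varepsilon}\Big)$$

*iterations, where the constant is absolute. It evaluates $f$ at most twice per iteration, and uses $O(n^4\ln(2n\Lambda R/\varepsilon))$ further arithmetic operations in total.*

**Proof:** By Theorem 2.2 in case (A), and by Theorem 2.4 in case (B), $f$ is monotone at $x^*$. By Lemma 4.1, a ball of radius $r$ in $[0,R]^n$ satisfies all the cuts. Theorem 3.1 therefore excludes failure, and the algorithm returns a pair within $O(n\ln(nR/r))$ iterations.

By Lemma 3.3 this pair is an $\varepsilon$-approximate solution with $x^Ts=0$. The stated bounds follow from $nR/r=18n^{3/2}\Lambda^2R^2/\varepsilon^2$. ♦

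Under (B), a report of failure proves that NCP has no solution in $[0,R]^n$.

The output also solves the homogeneous model in the sense of [9]. The vectors $(x,1)$ and $(s,0)$ are complementary, and

$$\|(s,0)-\psi(x,1)\|<(1+2R\sqrt n)\,\varepsilon.$$

Dividing $\varepsilon$ by $1+2R\sqrt n$ does not change the order of the bound.

**Corollary 4.3.** *Let $f(x)=Mx+q$ have integer data of size $L$, and let $\psi$ be a $P_*$-function. Then $O(nL)$ iterations and one linear program of polynomial size yield an exact solution or show that none exists, whatever the handicap.*

**Proof:** Affine functions satisfy SLC. A solvable LCP has a solution at a vertex of its feasible set, so we may take $R$ and $\Lambda$ of size $2^{O(L)}$. Failure then proves that there is no solution.

Otherwise, minimize $\|s'-Mx'-q\|_\infty$ over the pairs $(x',s')\ge0$ that vanish wherever the output $(x,s)$ does. The optimal value of this linear program is less than $\varepsilon$. By Cramer's rule it is either zero or at least $2^{-O(L)}$. For a suitable $\varepsilon=2^{-O(L)}$ it is zero, and a minimizer solves the LCP. ♦

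We next show that the order in case (A) cannot be lowered, even by using derivatives. Call a method *local* if each query point in $R^n_+$ is determined by the restrictions of $f$ to arbitrarily small neighborhoods of the earlier query points. The $x$-part of its answer counts as a query. The proof adapts the resisting oracle of Nemirovski and Yudin [11], with local smoothing in the spirit of [6].

**Theorem 4.4.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $0<\varepsilon\le c_1n^{-5}$. For every deterministic local method there is a $C^\infty$ function $f$, satisfying the hypotheses of Theorem 4.2(A) with $R=4$ and $\Lambda=1$, on which the method needs more than $c_2n\ln(1/\varepsilon)$ queries to find an $\varepsilon$-approximate solution.*

**Proof:** Let $K\ge1$ be an integer, and put $T=nK$, $\gamma=64^{-K}$, $\delta_k=8^{-k}$ and $a^0=2e$. Divide the first $T$ queries into phases $k=0,\dots,K-1$ of $n$ queries each.

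Suppose that query $t$, at the point $x$, is the $j$-th of phase $k$. Among the indices not yet used in this phase, choose $i$ maximizing $|x_i-a_i^k|$. Put $a_i^{k+1}=a_i^k-\delta_k$ if $x_i\ge a_i^k$, and $a_i^{k+1}=a_i^k+\delta_k$ otherwise. Define

$$p_t(y)=\delta_k\Big(|y_i-a_i^{k+1}|-\frac{n+j}{4n}\,\delta_k\Big),\qquad\varphi_t=\max(p_1,\dots,p_t).$$

These functions are convex and 1-Lipschitz for $\|\cdot\|_\infty$. Let $\hat\varphi_t$ be the convolution of $\varphi_t$ with a standard smooth product density supported in $[-\gamma/n,\gamma/n]^n$. Then $\hat\varphi_t$ is convex, $|\hat\varphi_t-\varphi_t|\le\gamma$ and $\|\nabla\hat\varphi_t\|\le1$. The function

$$F_t(y)=\nabla\hat\varphi_t(y)+\frac\gamma n(y-a^0)$$

has Lipschitz constant at most $H=c_0n^2/\gamma$, for an absolute constant $c_0\ge1$. We answer query $t$ according to $F_t/H$, and finally set $f=F_T/H$.

*The answers are consistent with $f$.* Let $m=\|x-a^{k+1}\|_\infty$. By the choice of $i$, every index $i'$ used later in the phase has $|x_{i'}-a_{i'}^{k+1}|\le|x_i-a_i^{k+1}|$. So $m$ is attained at an index used no later than query $t$. Also $m\ge\delta_k$. Hence

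$$\varphi_t(x)\ge\delta_k(m-\delta_k/2)\ge\delta_km/2. \tag{4.1}$$

At $x$, a later piece of the same phase is at most $p_t(x)-\delta_k^2/(4n)$. Since $\|a^l-a^{k+1}\|_\infty\le\delta_k/7$ for $l>k$, a piece of a later phase is at most $(\delta_k/8)(m+\delta_k/7)\le\delta_km/7$. As $\delta_k^2\ge64\gamma$, every later piece is at most $\varphi_t(x)-16\gamma/n$ at $x$. Thus $\varphi_T=\varphi_t$ within $\|\cdot\|_\infty$-distance $8\gamma/n$ of $x$, and $F_T=F_t$ near $x$.

*The function $f$ satisfies the hypotheses.* It is strongly monotone. So NCP has a unique solution $x^*$, and $\psi$ is a $P_0$-function by (2.1). At $a=a^K>0$ every piece is negative, and $\|a-a^0\|_\infty\le8/7$. Since $x^*$ minimizes $\hat\varphi_T(y)+\frac{\gamma}{2n}\|y-a^0\|^2$ on $R^n_+$, comparison with $a$ gives $\varphi_T(x^*)\le3\gamma$. The pieces of phase 0 give $\varphi_T(x^*)\ge\|x^*-a^1\|_\infty-\frac12$, so $x^*\in[0,4]^n$. Finally, $\|F_T\|\le2$ on $[0,8]^n$, so (3.1) holds.

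*No query is an approximate solution.* For the query $x$ above, let $D=\|x-a\|_\infty\le8m/7$. By (4.1),

$$\varphi_T(x)\ge\max\{32\gamma,\,28\gamma D\}\ge14\gamma(1+D).$$

Moreover $(x-a^0)^T(x-a)\ge-\|a-a^0\|^2/4\ge-n$. Convexity therefore gives

$$F_T(x)^T(x-a)\ge\hat\varphi_T(x)-\hat\varphi_T(a)-\gamma\ge11\gamma(1+D).$$

On the other hand, an $\varepsilon$-approximate solution $(x,s)$ satisfies

$$f(x)^T(x-a)\le x^Ts+\|f(x)-s\|\,\|x-a\|\le\varepsilon\sqrt n\,(1+D).$$

These inequalities are incompatible if $\varepsilon\le\gamma/(H\sqrt n)=4096^{-K}/(c_0n^{5/2})$. Take the largest such $K$. Since $\varepsilon n^{5/2}\le\sqrt{c_1\varepsilon}$, suitable constants give $K\ge\max\{1,c_2\ln(1/\varepsilon)\}$. ♦

## 5. LOCAL CONVERGENCE

The local result [9, Theorem 5.8] assumes the $P_*$-property, SLC, strict complementarity and a nonsingular Jacobian block. Its fast phase begins at a threshold that is not known in advance. Here we attach the standard Newton method for the minimum function (see [5]) to Algorithm 3.2, so that no threshold is needed.

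**Regularity of the solution (RS).** The Jacobian $\nabla f$ exists and is Lipschitz near $x^*$ in $R^n_+$. The matrix $\nabla f(x^*)_{SS}$ is nonsingular for every nonempty $S$ with

$$\{i:x_i^*>0\}\subseteq S\subseteq\{i:f_i(x^*)=0\}. \tag{5.1}$$

Under strict complementarity there is only one set (5.1). In [9] nonsingularity is required of the block of $\nabla\psi$ indexed by the support of $z^*=(x^*,1)$. Euler's identity $\nabla\psi(z^*)z^*=\psi(z^*)$ shows that this block is singular at the solution, so we impose the condition on $\nabla f$.

Let $\Phi(u)=\min(u,f(u))$ and $S(u)=\{i:f_i(u)<u_i\}$. Let $\Phi^S(u)$ have components $f_i(u)$ for $i\in S$ and $u_i$ otherwise. Then $\Phi(u)=\Phi^{S(u)}(u)$.

**Algorithm 5.1**

**I (Initialization).** Set $u^0=0$. Run Algorithm 3.2 successively with the tolerances $\varepsilon_0=1/(2n\Lambda R)$ and $\varepsilon_{j+1}=\varepsilon_j^2$.

**S (Step).** At each of its iterations, let $u^{k+1}$ minimize $\|\Phi\|$ among those of the following points that are defined:

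- the point $u^k$;
- the point $x$ of (3.2);
- the projection onto $[0,2R]^n$ of $u^k-\nabla\Phi^S(u^k)^{-1}\Phi^S(u^k)$, where $S=S(u^k)$.

**T (Termination).** Stop if $\Phi(u^{k+1})=0$, or when the desired accuracy is reached.

**Theorem 5.2.** *Let $\psi$ be a $P_0$-function, let (3.1) hold, and let a solution $x^*\in[0,R]^n$ satisfy RS. Then:*

*(i) for every $\varepsilon\in(0,1)$, $\|\Phi(u^k)\|<\varepsilon$ after $O(n\ln(2n\Lambda R/\varepsilon))$ iterations;*

*(ii) if the iteration is continued, $u^k$ reaches $x^*$ or converges to it with Q-order at least 2.*

**Proof:** For $u\ge0$ near $x^*$, the set $S(u)$ satisfies (5.1). For each of these finitely many sets, $\Phi^S(x^*)=0$ and $\nabla\Phi^S(x^*)$ is nonsingular. Hence there is $C\ge1$ such that, near $x^*$,

$$C^{-1}\|u-x^*\|\le\|\Phi(u)\|\le C\|u-x^*\|. \tag{5.2}$$

In particular $x^*$ is isolated, and Theorem 4.2(A) applies.

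(i) Run $j$ takes $O(n\ln(1/\varepsilon_j))$ iterations. Its output has $\min(x,s)=0$, so $\|\Phi(x)\|\le\|f(x)-s\|<\varepsilon_j$. The iteration bounds form a geometric progression, and the first $\varepsilon_j\le\varepsilon$ is at least $\min\{\varepsilon_0,\varepsilon^2\}$. Since $\|\Phi(u^k)\|$ never increases, (i) follows.

(ii) By (i), every limit point of the bounded sequence $u^k$ solves NCP. By Lemma 2.1, $u^k\to x^*$. For large $k$, the Newton point for $\Phi^{S(u^k)}$ is defined and lies within $O(\|u^k-x^*\|^2)$ of $x^*$. Its projection $\tilde u$ is no farther from $x^*$. By (5.2),

$$\|u^{k+1}-x^*\|\le C\|\Phi(u^{k+1})\|\le C\|\Phi(\tilde u)\|\le C^2\|\tilde u-x^*\|=O(\|u^k-x^*\|^2).\qquad ♦$$
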